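# Polynomial Conditioning and Guaranteed Recovery of Deep Orthonormal Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient descent (RGD) on the orthonormal factors of a tensor train converges locally, with constants that are polynomial in the number $N$ of factors. The known proof reads each factor off a low-rank unfolding. We prove a guarantee of the same kind where no such unfolding is available: deep brickwork networks of orthonormal factors, that is, quantum circuits, on a lattice of any fixed dimension. These networks have loops, and most of their factors carry no index of the tensor.

The main theorem states that a random network has condition number $\mathrm{poly}(N)$ modulo rotations of its internal indices. This holds at every depth up to an exponential in the side length of the lattice. Consequently, from an initialization of inverse-polynomial accuracy, RGD recovers every factor at a linear rate from $O(N)$ subgaussian measurements, and the recovery is stable under noise. On a ring, polynomially many random entries also suffice, beyond logarithmic depth. On a quantum computer, the same iteration learns all gates of a deep random circuit from such an initialization in polynomial time. The proof combines a local inequality for the growth of operator supports with a dimension count that separates the past of a cut from its future.

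## 1 Introduction

The factorization approach to tensor recovery optimizes over small factors instead of the full tensor. Qin, Wakin and Zhu (2024) gave its first convergence guarantee for the tensor train (TT) format. They keep all factors but one exactly orthonormal and apply RGD. Their basin of attraction, rate and noise amplification depend only polynomially on the number of factors, and they attribute this to exact orthonormality. Their later work (Qin et al., 2025) covers the Tucker and orthogonal CP formats too.

In all these formats, each factor can be computed by singular value decompositions. It is therefore unclear whether polynomial dependence is a property of orthonormal networks or only of low-rank unfoldings. The question matters most when no such decomposition is available, so that one has to optimize over the factors. The basic example is

$$
\Phi(X)=U_T\cdots U_2U_1,\qquad U_t=\bigotimes_{g\text{ in layer }t}X_g , \tag{1}
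$$

where each $X_g$ is an orthonormal $d^2\times d^2$ matrix acting on two neighboring sites out of $n$. This is a tensor of order $2n$ with $N=nT/2$ factors. Riemannian methods are used in practice for such networks (Hauru et al., 2021; Kotil et al., 2024). As far as we know, no polynomial recovery guarantee was available beyond logarithmic depth, even from a good initialization.

**Challenges:** The TT ranks of (1) can be exponentially large. A factor in the middle is hidden behind $T/2$ layers on each side, and a change in it might be almost cancelled by changes in the others. The usual ways to exclude this lose exponential factors. The signal at the edge of a light cone decays exponentially with depth. Algebraic arguments can show that a Jacobian minor is nonzero, but the minor has high degree. Finally, the Jacobian columns of neighboring factors have correlations of constant size, so they cannot be treated as nearly orthogonal.

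**Contributions:** We show that polynomial dependence holds for random networks at all depths up to an exponential one.

- With high probability, the smallest singular value of the Jacobian of (1), modulo rotations, is at least $N^{-C}$ (Theorem 3). This is the main result.
- RGD converges linearly on a ball of inverse-polynomial radius (Theorem 5). This gives a polynomial-time quantum algorithm for refining the gates of a deep circuit, using only runs of the whole circuit (Corollary 6).
- The guarantee extends to noisy sensing (Theorem 7). Exact recovery needs only $O(N)$ subgaussian measurements, which is optimal in order. On a ring, it also follows from polynomially many random entries (Corollary 8).

The recovery guarantees are local, and we do not construct an initialization. Learning deep random circuits from scratch is conjectured to be hard (Fefferman et al., 2025).

**Paper organization** Section 2 defines the networks and the algorithm. Section 3 states the conditioning theorem. Sections 4 and 5 treat factorization and sensing, and Section 6 lists open questions. All proofs are in the appendices.

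**Notations** We write $A^\dagger$ for the adjoint. For $q\times q$ matrices, $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)/q$, and $\|A\|$ is the corresponding *normalized* Frobenius norm. Thus $\|A\otimes I\|=\|A\|$, and a $d^2\times d^2$ matrix has spectral norm at most $d\|A\|$. For a collection of factors, $\|X\|^2=\sum_g\|X_g\|^2$. Gradients, and orthogonality between collections of factors, refer to the real part of the inner product. Positive constants $c,C$ may change between occurrences. They depend only on the parameters $d,D,s,M$ below and, where relevant, a subgaussian constant.

## 2 Preliminaries of Brickwork Networks and Orthonormal Factors

### 2.1 Brickwork Networks

We treat two cases together. In the *complex case*, $d\ge2$ and $\mathbb G_q=U(q)$. In the *real case*, $d\ge3$ and $\mathbb G_q=SO(q)$.

The sites form the torus $\mathbb Z_w^D$ with $w\ge4$ even, so $n=w^D$. For each direction $j\in\{1,\dots,D\}$ there are two perfect matchings. One pairs every site $x$ having $x_j$ even with its successor in direction $j$, and the other does so for $x_j$ odd. The layers $t=1,\dots,T$ run periodically through these $2D$ matchings in a fixed order, and $T\ge2D$. Each pair in each layer carries a factor $X_g\in\mathbb G_{d^2}$. Formula (1) defines $\Phi$, which is multilinear in the factors.

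A *wire* is a pair $(x,t)$ with $0\le t\le T$. It is *internal* if $0<t<T$ and *external* otherwise. A factor $g$ on sites $x,x'$ in layer $t$ has the wires

$$
\mathrm{in}(g)=\{(x,t-1),(x',t-1)\},\qquad \mathrm{out}(g)=\{(x,t),(x',t)\}.
$$

**Distance between factors** Assign $Q_e\in\mathbb G_d$ to each internal wire and $Q_e=I$ to each external wire. If $g$ has inputs $e,e'$ and outputs $o,o'$, put

$$
(Q\cdot X)_g=(Q_o\otimes Q_{o'})X_g(Q_e\otimes Q_{e'})^\dagger .
$$

These *gauge transformations* preserve $\Phi$. Following Qin et al. (2024), we define

$$
\operatorname{dist}(X,X^\star)=\min_Q\|X-Q\cdot X^\star\| .
$$

**Condition number** Let $H=(H_g)$ lie in the Lie algebra of $\mathbb G_{d^2}^N$. Denote by a dot the derivative at $u=0$ along $X_g(u)=\exp(uH_g)X_g^\star$, and set

$$
K(H)=\dot\Phi\,\Phi^\dagger .
$$

The directions tangent to the gauge orbit are

$$
(\partial B)_g=(B_o\otimes I+I\otimes B_{o'})-X_g^\star(B_e\otimes I+I\otimes B_{e'})X_g^{\star\dagger},
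$$

where each $B_e$ lies in the Lie algebra of $\mathbb G_d$ and vanishes on external wires. They satisfy $K(\partial B)=0$. The *condition number* $\kappa=\kappa(X^\star)$ is the least number in $[1,\infty)$ such that

$$
\min_B\|H-\partial B\|\le\kappa\,\|K(H)\|\quad\text{for all }H, \tag{2}
$$

and is infinite if there is none. It is gauge invariant, and it controls the nonlinear map as well.

**Lemma 1.** *If $\kappa<\infty$, $X\in\mathbb G_{d^2}^N$ and $\operatorname{dist}(X,X^\star)\le1/(2dN\kappa)$, then*

$$
\frac{1}{2\kappa}\operatorname{dist}(X,X^\star)\le\|\Phi(X)-\Phi(X^\star)\|\le\sqrt N\operatorname{dist}(X,X^\star).
$$

### 2.2 Orthonormal Factors

The tangent projection at $Y\in\mathbb G_q$ and the polar retraction are

$$
\mathcal P_Y(Z)=Z-\tfrac12Y(Z^\dagger Y+Y^\dagger Z),\qquad \operatorname{Retr}(Z)=Z(Z^\dagger Z)^{-1/2}.
$$

For a loss $f$, let $\operatorname{grad}f$ be its gradient, projected factor by factor. RGD with step size $\mu>0$ is the iteration

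$$
X_g^{(\tau+1)}=\operatorname{Retr}\big(X_g^{(\tau)}-\mu\operatorname{grad}_gf(X^{(\tau)})\big). \tag{3}
$$

## 3 Conditioning of Deep Networks

Orthonormality alone does not bound $\kappa$. If all factors equal $I$ and $T>2D$, opposite perturbations of two factors on the same pair cancel, and $\kappa=\infty$. We need factors that couple their two sites, and some randomness.

Let $[Z]_2$ be the orthogonal projection of a $d^2\times d^2$ matrix onto the span of the products of two traceless matrices. Define

$$
\sigma(G)=\min\big\|\,[G(B\otimes I+I\otimes B')G^\dagger]_2\,\big\|\in[0,1], \tag{4}
$$

where the minimum is over traceless complex $B,B'$ with $\|B\|^2+\|B'\|^2=1$.

**Definition 2** (Random network). *A random network has factors $X_g^\star=(R_g\otimes R_g')G_g$. The matrices $R_g,R_g'$ are Haar distributed on $\mathbb G_d$, all the $R_g,R'_g,G_g$ are independent, and $G_g\in\mathbb G_{d^2}$ satisfies $\mathbb E\,\sigma(G_g)^{-s}\le M$ for fixed $s\in(0,1]$ and $M<\infty$.*

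Independent Haar factors satisfy this definition (Lemma 12). So does any fixed gate with $\sigma>0$, interleaved with random one-site rotations.

**Theorem 3.** *Let $X^\star$ be a random network, let $p\in(0,1)$, and suppose that*

$$
w\ge15\log(N/p)+C. \tag{5}
$$

*Then, with probability at least $1-p$,*

$$
\kappa(X^\star)\le(N/p)^C .
$$

The exponent does not depend on the depth. For fixed $p$, condition (5) permits $N$ up to $c\exp(w/15)$. Some exponential restriction is necessary, because $\Phi$ has only $d^{2n}$ entries.

**Proof sketch** Cut the network into a past and a future. Up to a unitary conjugation, $K(H)=A^-+A^+$, where the two terms collect the perturbations on the two sides. For a set $S$ of wires on the cut, let $a(S)$ be the norm of the part of $A^-$ that is traceless on every wire of $S$. Modulo gauge, $H$ is controlled by the numbers $a(\mathrm{in}(g))$ and $a(\mathrm{out}(g))$. We bound them in two steps.

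1. *Growth.* At a cost of $2/\sigma(X_g^\star)$, we can bound $a(S)$ by the values of $a$ on two sets with one more wire. These sets lie on either side of a factor $g$. We bend the cut at each step, so that only one such cost is paid.
2. *Separation.* After projecting onto operators that are nontrivial on $k$ sites, the past and the future lie in independent subspaces of dimension $O(N)$. One-site rotations spread each subspace over at least $3^k$ dimensions. So they are at a constant angle, except with probability $O(N^23^{-k})$.

Only $O(N2^k)$ shapes of cut occur. Since $2<3$, we can take $k=O(\log(N/p))$, and the total cost of growth is polynomial. Separation gives $a(S)\le2\|K(H)\|$ with no additive error. This is essential, since growth would amplify any such error.

**Connection to work on random circuits** The growth step draws on the picture of operator spreading (Nahum et al., 2018; von Keyserlingk et al., 2018), and averaging over one-site rotations is standard. Haferkamp et al. (2022) bounded the rank of this Jacobian from below, and Larocca et al. (2023) used Jacobian ranks to study overparameterization. Rank bounds do not control singular values. Páez-Velasco (2026) characterizes the gauge freedom of generic depth-two circuits.

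Control of singular values makes parameter counting robust to approximation.

**Corollary 4.** *Consider complex Haar factors under (5), and let $\beta\in(0,1)$. With probability at least $1-2p$, no product of at most $(1-\beta)N$ two-site unitaries, placed on arbitrary pairs of sites, is within $(N/p)^{-C/\beta}$ of $\Phi(X^\star)$.*

Haferkamp et al. (2022) treat exact implementation, and Chen et al. (2024) treat constant error. Both lose a polynomial factor in $n$. Corollary 4 has the sharp leading constant, at inverse-polynomial error.

## 4 Warm-up: Deep Network Factorization

We first suppose that the whole tensor is observed.

**Theorem 5.** *Suppose that $\kappa=\kappa(X^\star)<\infty$. Apply (3) to $f(X)=\frac12\|\Phi(X)-\Phi(X^\star)\|^2$ with*

$$
\operatorname{dist}(X^{(0)},X^\star)\le\frac{c}{N^2\kappa},\qquad \mu\le\frac c{N^4}.
$$

*Then, for every $\tau\ge0$,*

$$
\operatorname{dist}(X^{(\tau+1)},X^\star)\le\Big(1-\frac{\mu}{8\kappa^2}\Big)\operatorname{dist}(X^{(\tau)},X^\star).
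$$

By Theorem 3, a random network is thus recovered to accuracy $\varepsilon$ in $\mathrm{poly}(N/p)\log(1/\varepsilon)$ iterations. On a classical computer, each iteration takes time polynomial in $N$ and the size of the tensor. A quantum computer removes the dependence on that size.

**Corollary 6.** *Consider a complex random network under (5). The following holds with probability at least $1-p$ over the network. Given any $X^{(0)}$ with $\operatorname{dist}(X^{(0)},X^\star)\le(N/p)^{-C}$ and black-box access to $\Phi(X^\star)$, a quantum algorithm finds the factors within distance $\varepsilon$, up to a global phase. It takes time $\mathrm{poly}(N/p,1/\varepsilon)$ and succeeds with probability at least $0.99$. It uses neither the inverse nor a controlled version of the black box.*

**Comparison with circuit learning and warm starts** The algorithms of Huang et al. (2024), Fefferman et al. (2024), Kordonowy and Watkins (2026) and Arunachalam et al. (2026) need no initialization. They rely on light cones and are efficient at small depth. For deep circuits, Puig et al. (2025) and Mhiri et al. (2025) show that the loss varies appreciably near a warm start, and the former also proves approximate convexity. These results do not give a positive lower bound on the curvature, which is what recovery of the gates requires.

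## 5 Deep Network Sensing

We now observe

$$
y_l=\mathcal A_l(\Phi(X^\star))+\epsilon_l,\qquad l=1,\dots,m.
$$

The linear functionals $\mathcal A_l$ are i.i.d., independent of $X^\star$, and *isotropic*: $\mathbb E|\mathcal A_l(Z)|^2=\|Z\|^2$ for all $Z$. The noise variables are independent of each other and of everything else. They have mean zero and variance at most $\gamma^2$. We apply (3) to

$$
f(X)=\frac1{2m}\sum_{l=1}^m|\mathcal A_l(\Phi(X))-y_l|^2 .
$$

In place of the restricted isometry property, we need only its lower half on one subspace:

$$
\frac1m\sum_{l=1}^m|\mathcal A_l(Z)|^2\ge\frac14\|Z\|^2\quad\text{for every }Z=K(H)\Phi(X^\star). \tag{6}
$$

### 5.1 Stable Recovery with Linear Convergence

**Theorem 7.** *Fix $X^\star$ with $\kappa<\infty$ and $p\in(0,1)$. Outside an event of probability at most $2p$, the following holds. If (6) is satisfied and*

$$
\operatorname{dist}(X^{(0)},X^\star)\le\frac{cp}{N^2\kappa},\qquad \mu\le\frac{cp^2}{N^4},\qquad m\ge\frac{C\gamma^2N^8\kappa^6}{p^4},
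$$

*then, for every $\tau\ge0$,*

$$
\operatorname{dist}(X^{(\tau)},X^\star)\le\Big(1-\frac\mu{32\kappa^2}\Big)^{\tau}\operatorname{dist}(X^{(0)},X^\star)+\frac{CN^2\kappa^2}{p}\,\frac\gamma{\sqrt m}.
$$

### 5.2 Exact Recovery from Subgaussian Measurements and from Entries

When $\gamma=0$, the only requirement on $m$ comes from (6).

**Corollary 8.** *Let $X^\star$ be a random network under (5), and let $\gamma=0$. Suppose that one of the following holds.*

*(i) $\mathcal A_l(Z)=d^{-n/2}\sum_{u,v}A_l(u,v)Z(u,v)$, where the $A_l(u,v)$ are i.i.d. real subgaussian variables with mean zero and variance one, and $m\ge C(N+\log(1/p))$.*

*(ii) $\mathcal A_l(Z)=d^{n/2}Z(u_l,v_l)$ at uniformly random positions, the factors are complex Haar, $D=1$, $T\ge C\log n$, and $m\ge(N/p)^C$.*

*Then, with probability at least $1-4p$, RGD with $\mu=cp^2/N^4$ converges linearly to $X^\star$, up to gauge, from every initialization within distance $(N/p)^{-C}$. It reaches accuracy $\varepsilon$ in $(N/p)^C\log(1/\varepsilon)$ iterations.*

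The factors have $\Omega(N)$ degrees of freedom modulo gauge, so the order of $m$ in (i) is optimal.

## 6 Conclusion and Outlook

The polynomial dependence that Qin et al. (2024) found for tensor trains does not require a tree or a low-rank unfolding. In a random orthonormal brickwork network, every factor remains recoverable from a warm start with polynomial constants, even at exponential depth. We have not optimized the exponents, and we report no numerical experiments.

**Extension to fixed inputs** Our tensor has all its input and output indices open. We do not prove the analogous statement for a single column of $\Phi$, that is, for a circuit applied to one fixed state.

**Extension to global stability** Lemma 1 concerns nearby factors. We leave open whether distant factors can represent a tensor within inverse-polynomial distance of $\Phi(X^\star)$.

## Appendix A. Technical tools used in the proofs

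In Appendices A and B we write $X_g$ for $X_g^\star$, $K$ for $K(H)$, and $\sigma_g$ for $\sigma(X_g)$.

**Supports** Consider the space of complex $d^n\times d^n$ matrices. Let $\mathsf T_x$ replace the tensor factor $B$ at site $x$ by $(\operatorname{tr}B/d)I$. These maps are commuting orthogonal projections. We call $Z$ *trivial at $x$* if $\mathsf T_xZ=Z$. For a set $P$ of sites, put

$$
\Pi_P=\mathrm{Id}-\prod_{x\in P}\mathsf T_x,\qquad \Pi_x=\Pi_{\{x\}}.
$$

The space is the orthogonal sum of its *sectors*, one for each set of sites. The sector of a set consists of the matrices that are traceless at each of its sites and trivial elsewhere. Conjugation by a two-site unitary commutes with $\Pi_P$ if its pair is contained in $P$ or disjoint from $P$.

Conjugation by $G\in\mathbb G_{d^2}$ is unitary on the traceless two-site matrices. Let $C_G$ be its compression to the sum of the two one-site sectors. Then

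$$
\sigma(G)^2=1-\|C_G\|_{\mathrm{op}}^2 . \tag{7}
$$

Hence $\sigma(G^\dagger)=\sigma(G)$. Also, $\sigma$ is unchanged by one-site rotations, so $\sigma_g=\sigma(G_g)$.

**Cuts** A *cut* is a function $h$ from sites to $\{0,\dots,T\}$ with the following property. For each factor, in layer $t$ on sites $x,x'$, either both $h(x),h(x')\ge t$ or both are less than $t$. The factor is then *below* or *above* $h$, respectively. The cut *contains* the wires $(x,h(x))$. The pointwise minimum of two cuts is a cut.

We have $\Phi=U_h^+U_h^-$, where $U_h^-$ and $U_h^+$ are the ordered products of the factors below and above $h$. Define

$$
A_h^-=\dot U_h^-(U_h^-)^\dagger,\qquad A_h^+=(U_h^+)^\dagger\dot U_h^+ .
$$

The product rule gives

$$
A_h^-+A_h^+=(U_h^+)^\dagger KU_h^+ . \tag{8}
$$

If $h$ contains $\mathrm{in}(g)$, raising it by one at the two sites of $g$ gives a cut $h'$, and

$$
A_{h'}^-=H_g+X_gA_h^-X_g^\dagger . \tag{9}
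$$

Likewise, a cut containing $\mathrm{out}(g)$ can be lowered across $g$.

**Lemma 9.** *Let $P_1,\dots,P_k$ be disjoint sets of sites with $k\ge2$, and let $\Pi=\prod_i\Pi_{P_i}$. Suppose that each factor on which two cuts $h,h'$ disagree lies inside one $P_i$ or is disjoint from all of them. Then $\|\Pi A_h^-\|=\|\Pi A_{h'}^-\|$.*

*Proof.* By comparing both cuts with their minimum, we may assume $h\le h'$. Raise $h$ to $h'$ one factor at a time, earliest layer first. Each factor crossed misses some $P_i$, so $\Pi H_g=0$. Conjugation by $X_g$ commutes with $\Pi$. Now apply (9). ∎

Call a set $S$ of at least two wires *admissible* if some cut $h$ contains it, and define

$$
a(S)=\Big\|\Big(\prod_{(x,t)\in S}\Pi_x\Big)A_h^-\Big\| .
$$

By Lemma 9, this does not depend on $h$. If $(x,0)\in S$, then $A_h^-$ is trivial at $x$, so $a(S)=0$. If $(x,T)\in S$, then $A_h^+$ is trivial at $x$, and (8) applies. Therefore

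$$
a(S)\le\|K\|\quad\text{if }S\text{ contains an external wire.} \tag{10}
$$

**Lemma 10** (Growth). *Let $e,e'$ be the wires on one side of a factor $g$, and let $o,o'$ be those on the other side. Let $S_0$ be a nonempty set of wires at other sites such that $S_0\cup\{e,e'\}$ is admissible. Then*

$$
a(S_0\cup\{e\})\le a(S_0\cup\{o\})+a(S_0\cup\{o'\}), \tag{11}
$$

$$
a(S_0\cup\{e\})\le\frac2{\sigma_g}\Big(a(S_0\cup\{e,e'\})+a(S_0\cup\{o,o'\})\Big). \tag{12}
$$

*Proof.* Choose a cut $h$ containing $S_0\cup\{e,e'\}$, and move it across $g$ to get $h'$. Apply $\prod_{(x,t)\in S_0}\Pi_x$ to $A_h^-$ and $A_{h'}^-$, and call the results $Z$ and $Z'$. This projection annihilates $H_g$. By (9), $Z'=GZG^\dagger$, where $G$ is $X_g$ or $X_g^\dagger$.

Write $Z=Z_0+Z_1+Z_2$, where $Z_i$ collects the sectors containing exactly $i$ of the two sites of $g$. Split $Z'$ in the same way. Conjugation by $G$ fixes $Z_0$, so $\|Z_1+Z_2\|=\|Z_1'+Z_2'\|$. The left side of (11) is at most this number, and the right side is at least this number.

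Next, $Z_2'=[GZ_1G^\dagger]_2+[GZ_2G^\dagger]_2$, with $[\cdot]_2$ acting on the sites of $g$. Tensoring a linear map with an identity preserves its smallest singular value. So (4) gives

$$
\sigma_g\|Z_1\|\le\|Z_2'\|+\|Z_2\| .
$$

Since $a(S_0\cup\{e\})\le\|Z_1\|+\|Z_2\|$ and $\sigma_g\le1$, inequality (12) follows. ∎

**Lemma 11** (Separation). *Fix a cut $h$ and disjoint sets of sites $P_1,\dots,P_k$, and let $\Pi=\prod_i\Pi_{P_i}$. For a random network, with probability at least $1-2d^8N^23^{-k}$,*

$$
\|\Pi A_h^-\|\le2\|K\|\quad\text{for all }H .
$$

*Proof.* Let $\mathcal V^\pm$ be the complex span of the matrices $\Pi A_h^\pm$ as $H$ varies. Let $\mathsf P^\pm$ be the orthogonal projections onto these spaces. Each has rank at most $d^4N$. They are independent, because they depend on disjoint sets of factors.

The law of $\mathcal V^-$ is invariant under conjugation by any $Q\in\mathbb G_d$ at any site $x$. If $h(x)=0$, this conjugation fixes $\mathcal V^-$. Otherwise, absorb $Q$ into the Haar rotation of the factor with output wire $(x,h(x))$. This preserves the law of the network and replaces $U_h^-$ by $Q_xU_h^-$. It conjugates the space of all $A_h^-$ by $Q_x$, and that conjugation commutes with $\Pi$.

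Thus $\mathbb E\mathsf P^-$ commutes with the action of $\mathbb G_d^n$. Each of its eigenspaces with nonzero eigenvalue is an invariant subspace of the range of $\Pi$. That range is a sum of sectors with at least $k$ sites.

Every irreducible constituent of the traceless $d\times d$ matrices has dimension at least $3$. For $U(d)$, the representation is irreducible of dimension $d^2-1$. For $SO(d)$ with $d\ge3$, its symmetric and antisymmetric parts are irreducible, except that the latter splits as $3+3$ when $d=4$. Tensor products of these constituents are irreducible for the product group. So each of the above eigenspaces has dimension at least $3^k$, and

$$
\|\mathbb E\mathsf P^-\|_{\mathrm{op}}\le d^4N3^{-k},\qquad \mathbb E\operatorname{tr}(\mathsf P^-\mathsf P^+)\le d^8N^23^{-k}.
$$

By Markov's inequality, $\operatorname{tr}(\mathsf P^-\mathsf P^+)\le\frac12$ with the stated probability. On this event, $\|\mathsf P^+Z\|^2\le\frac12\|Z\|^2$ for all $Z\in\mathcal V^-$. Using (8), we get

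$$
\|K\|\ge\|\Pi A_h^-+\Pi A_h^+\|\ge\|(\mathrm{Id}-\mathsf P^+)\Pi A_h^-\|\ge\|\Pi A_h^-\|/\sqrt2 . \qquad ∎
$$

**Lemma 12.** *If $G$ is Haar distributed on $\mathbb G_{d^2}$, then $\mathbb E\,\sigma(G)^{-s}<\infty$ for some $s\in(0,1]$.*

*Proof.* By (7), the real-analytic function $\det(\mathrm{Id}-C_G^\dagger C_G)$ lies between $0$ and $\sigma(G)^2$, and it is positive whenever $\sigma(G)>0$. By Weierstrass preparation, a nonzero real-analytic function on a compact connected analytic manifold has an integrable negative power. It therefore suffices to find one $G$ with $\sigma(G)>0$.

Take an orthonormal Hermitian basis $(P_a)$ of the traceless matrices. Choose it to consist of diagonal matrices and real multiples of $E_{uv}+E_{vu}$ and $\mathrm i(E_{uv}-E_{vu})$ for $u<v$. Let $(Q_a)$ be the same basis with the two elements for each pair $u<v$ exchanged. Choose $\lambda_a$ positive and distinct on the off-diagonal elements, and zero on the diagonal ones. Then

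$$
\Omega=\mathrm i\sum_a\lambda_aP_a\otimes Q_a
$$

is real and antisymmetric.

Suppose that $Z=B\otimes I+I\otimes B'$ commutes with $\Omega$, where $B,B'$ are traceless. Let $\alpha,\alpha'$ be the matrices of $[B,\cdot]$ and $[B',\cdot]$ in the two bases. Both are antisymmetric. The coefficients of $P_a\otimes Q_b$ and $P_b\otimes Q_a$ in $[Z,\Omega]$ give

$$
\lambda_b\alpha_{ab}=\lambda_a\alpha'_{ab},\qquad \lambda_a\alpha_{ab}=\lambda_b\alpha'_{ab}.
$$

So $\alpha_{ab}=\alpha'_{ab}=0$ whenever $\lambda_a\ne\lambda_b$. Hence $B$ and $B'$ commute with every off-diagonal matrix, and both vanish.

Thus $Z\mapsto[\Omega,Z]$ is injective on the one-site sectors, and its values lie in the two-site sector. Since $[\exp(u\Omega)Z\exp(-u\Omega)]_2=u[\Omega,Z]+O(u^2\|Z\|)$, we have $\sigma(\exp(u\Omega))>0$ for small $u>0$. ∎

## Appendix B. Proof of Theorem 3 on Conditioning

Set $k=\lceil\log_{3/2}(8Dd^8N^3/p)\rceil$. Since $6/\log(3/2)<15$, condition (5) gives $k\le w/2$.

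**Chains** Fix a direction $j$. A *slab* is the set of sites with a given $j$-th coordinate. Choose a starting slab, and label the slabs consecutively $V_1,\dots,V_w$.

The layers of direction $j$ alternately couple $V_i$ to $V_{i-1}$ and to $V_{i+1}$. All other layers act within slabs. Say that layer $u$ lies *between* times $t,t'$ if $\min(t,t')<u\le\max(t,t')$. An *epoch* is a maximal interval of times with no layer of direction $j$ between any two of them. At most $2D-2$ layers lie between the ends of an epoch.

A *chain* of length $i$, where $2\le i\le k$, is a sequence of wires $e_1,\dots,e_i$ such that:

- the site of $e_b$ lies in $V_b$;
- no layer coupling $V_b$ to $V_{b+1}$ lies between the times of $e_b$ and $e_{b+1}$.

Every chain is contained in a cut that is constant on slabs. To construct one, give $V_b$ the time of $e_b$ for $b\le i$, and the time of $e_i$ for $i<b\le w/2$. Then give $V_{w+1-b}$ the same time as $V_b$. This reflection preserves both matchings of direction $j$, so the result is a cut.

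**Upper bound for long chains** Let $S$ be a chain of length $k$, and let $h$ be its cut. Since $\Pi_x\le\Pi_{V_b}$ for $x\in V_b$,

$$
a(S)\le\|\Pi_{V_1}\cdots\Pi_{V_k}A_h^-\| .
$$

By Lemma 9, the right side depends on $S$ only through the direction, the starting slab and the epochs of its wires. Given the epoch of $e_b$, there are at most two choices for that of $e_{b+1}$. The number of possibilities is therefore at most

$$
Dw(T+1)2^{k-1}\le2DN2^k .
$$

Apply Lemma 11 to one cut for each possibility. Outside an event of probability at most $4Dd^8N^3(2/3)^k\le p/2$,

$$
a(S)\le2\|K\|\quad\text{for all }H\text{ and all chains }S\text{ of length }k. \tag{13}
$$

**Upper bound for short chains** Let $S=(e_1,\dots,e_i)$ be a chain with $2\le i<k$. Because the layers of direction $j$ alternate, one end of the epoch of $e_i$ either meets a layer coupling $V_i$ to $V_{i+1}$ or is an external time.

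Move the last wire to that end by at most $2D-2$ applications of (11). These cross only factors inside $V_i$, and they produce chains with the same epochs. The admissibility hypothesis holds because the cuts constructed above are constant on slabs.

If the end is external, stop and use (10). Otherwise, apply (12) at the adjacent factor coupling $V_i$ to $V_{i+1}$. Both sets on its right side are chains of length $i+1$. Indeed, their last two wires have the same time, and the layer crossed does not couple $V_{i-1}$ to $V_i$.

Each round replaces one term by at most $4^D$ terms. Start from a chain $S$ of length two, and repeat until (10) or (13) applies. We obtain

$$
a(S)\le2Y_S\|K\|,
$$

where $Y_S$ is a sum of at most $4^{Dk}$ products, each of at most $k$ numbers $2/\sigma_g$. Which factors appear depends only on the geometry. The factors within a product are distinct, because they couple different pairs of slabs.

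For every $g$, both $\mathrm{in}(g)$ and $\mathrm{out}(g)$ are chains of length two in the direction of $g$. Let $Y$ be the sum of $Y_S$ over these $2N$ chains. On the event (13),

$$
\sum_g\big(a(\mathrm{in}(g))+a(\mathrm{out}(g))\big)\le2Y\|K\| . \tag{14}
$$

Independence and the subadditivity of $u\mapsto u^s$ give $\mathbb EY^s\le2N(2\cdot4^DM)^k$. Hence, with probability at least $1-p/2$,

$$
Y\le\big(4N(2\cdot4^DM)^k/p\big)^{1/s}\le(N/p)^C . \tag{15}
$$

**Construction of the gauge direction** Let $A_t=A_h^-$ for the constant cut $h=t$. Then $A_0=0$, $A_T=K$, and

$$
A_t=\sum_{g\text{ in layer }t}H_g+U_tA_{t-1}U_t^\dagger . \tag{16}
$$

Let $B_{(x,t)}$ be the component of $A_t$ in the sector of $\{x\}$. It lies in the Lie algebra of $\mathbb G_d$.

Fix $g$ in layer $t$. Write $B_{\rm in}$ and $B_{\rm out}$ for the sums of these components over its inputs and outputs. Let $J_{\rm in}$ and $J_{\rm out}$ be the components of $A_{t-1}$ and $A_t$ in the sector of its two sites. Their norms are at most $a(\mathrm{in}(g))$ and $a(\mathrm{out}(g))$.

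Apply $\mathsf T_x$ to (16) at all sites outside $g$, and discard multiples of the identity. The traceless part of $H_g$ is then

$$
H_g^0=B_{\rm out}-X_gB_{\rm in}X_g^\dagger+J_{\rm out}-X_gJ_{\rm in}X_g^\dagger .
$$

We have $B_{(x,0)}=0$ and $\sum_x\|B_{(x,T)}\|^2\le\|K\|^2$. Replace each $B_{(x,T)}$ by zero. By (14),

$$
\|H^0-\partial B\|\le(2Y+1)\|K\| .
$$

In the real case, $H=H^0$. In the complex case, $H_g=H_g^0+\mathrm i\phi_gI$, and taking the trace of $K$ gives $|\sum_g\phi_g|\le\|K\|$. Since $T\ge2D$, the graph of factors and internal wires is connected. Scalar choices of $B_e$ therefore generate every vector of phases with sum zero. Subtracting one of these leaves a scalar part of norm at most $\|K\|$.

Thus $\kappa\le2Y+2$ on the event (13), and (15) completes the proof. ∎

## Appendix C. Proofs of Lemma 1 and Corollary 4

Replace $X^\star$ by the point of its orbit nearest to $X$. Put $\Delta=X-X^\star$, $r=\|\Delta\|$ and $\xi=\mathcal P_{X^\star}\Delta$. By minimality, $\xi$ is orthogonal to the orbit. As observed by Qin et al. (2024), orthonormality makes the normal part of $\Delta$ quadratic. Its components are $-\frac12X_g^\star\Delta_g^\dagger\Delta_g$ at $X^\star$ and $\frac12X_g\Delta_g^\dagger\Delta_g$ at $X$. Hence

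$$
\sum_g\|\Delta_g-\xi_g\|\le\tfrac d2r^2,\qquad \|\Delta-\mathcal P_X\Delta\|\le\tfrac d2r^2 . \tag{17}
$$

**Proof of Lemma 1** Replacing the factors one at a time gives $\|\Phi(X)-\Phi(X^\star)\|\le\sum_g\|\Delta_g\|\le\sqrt Nr$.

Telescoping twice expresses $\Phi(X)-\Phi(X^\star)-\Phi'(X^\star)\Delta$ as a sum over unordered pairs $g\ne g'$. Each term is a product of $\Delta_g$, $\Delta_{g'}$ and unitaries. The sum has norm at most $dNr^2/2$. By (2) and (17),

$$
\|\Phi(X)-\Phi(X^\star)\|\ge\frac{r-dr^2/2}{\kappa}-\frac{d(N+1)}2r^2\ge\frac r\kappa-dNr^2\ge\frac r{2\kappa}. \qquad ∎
$$

**Proof of Corollary 4** Let $\bar\kappa=(N/p)^C$ be the bound in Theorem 3, and call a network *good* if $\kappa\le\bar\kappa$. Put

$$
q=(d^2-1)^2,\qquad b=n(d^2-1)+1,\qquad N'=\lfloor(1-\beta)N\rfloor .
$$

Let $0<\varepsilon<1$, and let $\Theta$ denote any quantity bounded by $(N/p)^{CN}$. Note that $n\le N$.

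The compact homogeneous space of cosets of $U(d)\otimes U(d)$ in $U(d^2)$ has dimension $q$. In a circuit with $N'$ gates, round each gate in turn to a net of coset representatives, and pass the one-site unitaries on to later gates. At the end, round the remaining element of $SU(d)^n$ and the global phase. There are at most $n^{2N'}$ placements of the gates. So all circuits with at most $N'$ gates lie in $\Theta\varepsilon^{-(qN'+b)}$ balls of radius $\varepsilon$.

Fix one ball, and consider the good networks mapped into it. A maximal $(2dN\bar\kappa)^{-1}$-separated subset of them has at most $\Theta$ elements. By Lemma 1, each of these networks is within $4\bar\kappa\varepsilon$ of the orbit of one such element.

An orbit is parameterized by $SU(d)^{2N-n}$ and $N-1$ phases, with total dimension $d^4N-qN-b$. Cover it using nets in these parameters. A ball of radius $u$ in $U(d^2)^N$ has Haar measure at most $(Cu)^{d^4N}$. Hence the $4\bar\kappa\varepsilon$-neighborhood of an orbit has measure at most $\Theta\varepsilon^{qN+b}$.

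The same bounds hold with the radii of the balls doubled. The probability that $X^\star$ is good and $\Phi(X^\star)$ is within $\varepsilon$ of a circuit with at most $N'$ gates is therefore at most $\Theta\varepsilon^{q(N-N')}\le\Theta\varepsilon^{\beta N}$. This is at most $p$ when $\varepsilon=(N/p)^{-C/\beta}$ with $C$ large. ∎

## Appendix D. Proofs for Factorization and Sensing

The first lemma follows the contraction scheme of Qin et al. (2024), and allows errors in the gradient. It remains valid if the gauge group is enlarged by a global phase.

**Lemma 13.** *Let $F$ be a smooth gauge-invariant map from the ambient space of factors to a Euclidean space, with $F(X^\star)=0$. Let $0<\alpha\le1\le\Lambda$ and $r_0=\alpha/(32d\Lambda)$. Suppose that:*

- *$F'$ and $F''$ have norm at most $\Lambda$ within distance $r_0$ of $X^\star$;*
- *$\|F'(X^\star)\xi\|\ge\alpha\|\xi\|$ for every tangent vector $\xi$ orthogonal to the orbit.*

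*Run (3) on $f=\frac12\|F\|^2$ with $\mu\le1/(4\Lambda^2)$, starting within distance $r_0$. Allow each gradient to have a tangent error of norm at most $\eta\le\alpha^2r_0/8$. Then $r^{(\tau)}=\operatorname{dist}(X^{(\tau)},X^\star)$ stays at most $r_0$ and satisfies*

$$
r^{(\tau+1)}\le(1-\mu\alpha^2/8)\,r^{(\tau)}+\mu\eta .
$$

*In particular, $r^{(\tau)}\le(1-\mu\alpha^2/8)^\tau r^{(0)}+8\eta/\alpha^2$.*

*Proof.* The hypotheses hold at every point of the orbit. Let $X$ be an iterate with $r\le r_0$, and use the notation of Appendix C. Put $z=F'(X^\star)\xi$. By (17), $\|z\|\ge\frac{63}{64}\alpha r$. Taylor's formula and (17) give

$$
\|F(X)-z\|\le d\Lambda r^2,\qquad \|F'(X)\mathcal P_X\Delta-z\|\le2d\Lambda r^2 .
$$

Both errors are at most $\alpha r/16\le\|z\|/8$. Therefore

$$
\operatorname{Re}\langle\operatorname{grad}f,\Delta\rangle=\operatorname{Re}\langle F(X),F'(X)\mathcal P_X\Delta\rangle\ge\tfrac12\|z\|^2,\qquad \|\operatorname{grad}f\|^2\le2\Lambda^2\|z\|^2 .
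$$

It follows that

$$
\|\Delta-\mu\operatorname{grad}f\|^2\le r^2-\tfrac\mu2\|z\|^2\le(1-\mu\alpha^2/4)r^2 .
$$

The gradient error adds at most $\mu\eta$ to the norm.

The retraction does not increase the distance to $X^\star$ (Li et al., 2021). Indeed, an orthonormal matrix plus a tangent vector has all singular values at least one. Its polar factor is thus its projection onto the convex unit ball of the spectral norm. This proves the recursion, and the bound on $\eta$ keeps the next iterate within distance $r_0$. ∎

**Lemma 14.** *Let $\mathcal B$ be a random complex-linear map with $\mathbb E\|\mathcal BZ\|^2\le v^2\|Z\|^2$ for every $Z$. Put $\rho=1/(2d^4N)$ and $\Lambda=12/(p\rho^2)$. For fixed $X^\star$, with probability at least $1-p$, the first two derivatives of $\mathcal B\circ\Phi$ have norm at most $\Lambda v$ within distance $\rho$ of the orbit of $X^\star$. If $\mathcal B$ is deterministic, this holds with $\Lambda=12/\rho^2$.*

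*Proof.* Choose an orthonormal basis $W_1,\dots,W_{d^4}$ of the complex $d^2\times d^2$ matrices that consists of unitaries, such as the Weyl basis. Any complex $Y$ with $\|Y-X^\star\|\le2\rho$ can be written as

$$
Y_g=\Big(I+\sum_az_{g,a}W_a\Big)X_g^\star,\qquad |z_{g,a}|\le2\rho .
$$

By multilinearity, $\Phi(Y)$ is a sum of monomials in $z$, each multiplied by a fixed unitary matrix. Hence

$$
\mathbb E\sup_Y\|\mathcal B\Phi(Y)\|\le v(1+2d^4\rho)^N\le3v .
$$

With probability at least $1-p$, the supremum is at most $3v/p$. On the ball of radius $\rho$, Cauchy's estimates bound the first derivative by $3v/(p\rho)$ and the second by $12v/(p\rho^2)$. Gauge invariance extends these bounds along the orbit. ∎

**Proof of Theorem 5** Take $F=\Phi-\Phi(X^\star)$. Lemma 14 with $\mathcal B=\mathrm{Id}$ gives $\Lambda=CN^2$, and (2) gives $\alpha=1/\kappa$. Since $r_0\le\rho$, Lemma 13 applies with $\eta=0$. ∎

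**Proof of Corollary 6** Enlarge the gauge group by a global phase, and take

$$
F(X)=\Phi(X)\otimes\overline{\Phi(X)}-\Phi(X^\star)\otimes\overline{\Phi(X^\star)} .
$$

Lemma 14 and the product rule give $\Lambda=\mathrm{poly}(N)$. If $\xi=(H_gX_g^\star)$ is orthogonal to the enlarged orbit, then $K$ is traceless. Therefore

$$
\|F'(X^\star)\xi\|^2=\|K\otimes I+I\otimes\overline K\|^2=2\|K\|^2,
$$

and we may take $\alpha=1/\kappa$.

For unitary factors, $f(X)=1-|\langle\Phi(X^\star),\Phi(X)\rangle|^2$. This is the failure probability of the Hilbert–Schmidt test (Khatri et al., 2019). The test applies $\Phi(X)^\dagger\Phi(X^\star)$ to half of a maximally entangled state and checks whether that state is returned.

The second derivative of $f$ along a unit-speed rotation of one factor is bounded by a constant. Finite differences and Hoeffding's inequality therefore give every gradient to accuracy $\eta$, using polynomially many tests. Apply Lemma 13 and Theorem 3 with $\eta=\alpha^2\min(r_0,\varepsilon)/16$. ∎

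**Proof of Theorem 7** Apply Lemma 14 to the two maps

$$
\mathcal B_1Z=m^{-1/2}\big(\mathcal A_l(Z)\big)_{l\le m},\qquad \mathcal B_2Z=\frac1m\sum_l\overline{\epsilon_l}\,\mathcal A_l(Z).
$$

They have $v=1$ and $v=\gamma/\sqrt m$, respectively. Both conclusions hold with probability at least $1-2p$, with $\Lambda=CN^2/p$.

Take $F=\mathcal B_1(\Phi-\Phi(X^\star))$. By (2) and (6), we may take $\alpha=1/(2\kappa)$. The noisy loss equals $\frac12\|F\|^2-\operatorname{Re}\mathcal B_2\Phi$ plus a constant. So its gradient has error at most $\eta=\Lambda\gamma/\sqrt m$ within distance $r_0$ of the orbit. The assumed bound on $m$ gives $\eta\le\alpha^2r_0/8$, and Lemma 13 applies. ∎

**Proof of Corollary 8** By Theorems 3 and 7, it suffices to show that (6) fails with probability at most $p$ on the event $\kappa\le\bar\kappa=(N/p)^C$.

(i) The real and imaginary parts of the matrices in (6) span a real space of dimension at most $2d^4N$. For $m\ge C(q+\log(1/p))$, a normalized subgaussian matrix preserves all squared norms on a fixed $q$-dimensional subspace within $1\pm\frac12$, with probability at least $1-p$ (Vershynin, 2018, Theorem 4.6.1). This gives (6).

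(ii) We use the anticoncentration theorem of Dalzell et al. (2022). For Haar factors on the ring and $T\ge C\log n$, it gives

$$
\mathbb E\sum_u|\Phi(X^\star)(u,v)|^4\le4d^{-n}\quad\text{for each }v .
$$

Hence $\mathbb E|\mathcal A_l(\Phi(X^\star))|^4\le4$.

Let $Z_{g,a}$ be the tensor obtained by replacing $X_g^\star$ with $W_aX_g^\star$. It has the same law as $\Phi(X^\star)$. Let $\Gamma$ be the Gram matrix of these $d^4N$ tensors, and let $\widehat\Gamma$ be that of their images under $\mathcal B_1$. By isotropy and the Cauchy–Schwarz inequality, each entry of $\widehat\Gamma-\Gamma$ has mean square at most $4/m$. Thus, with probability at least $1-p$,

$$
\|\widehat\Gamma-\Gamma\|_{\mathrm{op}}\le\frac{2d^4N}{\sqrt{mp}}\le\frac1{2\bar\kappa^2}.
$$

By (2), each $Z$ in (6) equals $\sum z_{g,a}Z_{g,a}$ for some $z$ with $\|z\|_2\le\bar\kappa\|Z\|$. Therefore $\|\mathcal B_1Z\|_2^2\ge\frac12\|Z\|^2$. ∎
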